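# Selecting and Restarting Heuristics by Solving Thresholded k-Armed Bandit Problems with Variable Run Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $k$ randomized heuristics whose runs take unpredictable amounts of time and may be abandoned at any point. With $n$ units of time, we want to collect as many solutions above a quality threshold as possible. Let $s$ be $n$ times the success rate of the best heuristic under its best restart cutoff. When every run takes one unit, Streeter and Smith obtain additive regret $O(\sqrt{sk\ln n})$. We give a strategy with regret $O\big(\sqrt{sk\ln(e\min\{M,n/s\})}\big)$ for arbitrary unknown joint distributions of run length and quality, where $M\le\infty$ bounds the run lengths. We also prove a matching lower bound. For runs of unit length, a second strategy has regret at most $2\sqrt{2sk}$.

## 1. Introduction

Imagine that $k$ black-box randomized heuristics are available for an optimization problem. Call a run *successful* if it returns a solution whose quality is above a given threshold. Streeter and Smith (2006) study the following task.

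**Problem 1:** Divide $n$ runs among the heuristics so that the expected number of successes is as large as possible.

Their main theorem says that interval estimation collects at least $s-6\sqrt{2s(k-1)\ln n}-1/n$ successes in expectation. Here $s=np^*$, and $p^*$ is the largest success probability.

Counting runs is appropriate only when all runs cost the same. If run lengths vary, it can be much better to abandon a long run than to wait for it. Streeter and Smith leave this case as future work. We formulate it as follows.

**Problem 2:** Divide $n$ units of time among the heuristics, abandoning runs at will, so that the expected number of successes is as large as possible.

Problem 2 has an arm for every pair of a heuristic and a cutoff. There may be infinitely many such arms, and the success rate need not be smooth or unimodal in the cutoff. We show that each heuristic nevertheless costs only as much as logarithmically many ordinary arms.

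### 1.1. A Taxonomy of Thresholded Bandit Problems

Time passes in steps. A run of heuristic $i$ is an independent draw $(\tau,X)$ from an unknown distribution that depends on $i$. It needs $\tau\in\{1,\dots,M\}$ steps and pays $X\in[0,1]$ on completion. In the thresholded problem, $X$ is the indicator of success. We allow any dependence between $\tau$ and $X$. If $M=\infty$, a run may last forever, and then $X=0$.

A strategy knows $n$, $k$ and $M$. At each step it advances one run and observes whether the run ended and what it paid. Our strategies never return to an abandoned run. Our impossibility results also cover strategies that suspend and resume runs.

With cutoff $c$, a run takes time $T(c)=\min\{\tau,c\}$ and pays $X(c)=X\,\mathbf 1\{\tau\le c\}$. Write $m_i(c)$ and $q_i(c)$ for the respective means under heuristic $i$, and define

$$\lambda^*=\max_{i,\;1\le c\le M}\frac{q_i(c)}{m_i(c)},\qquad s=n\lambda^*,\qquad K(\lambda)=k\ln\big(e\min\{M,1/\lambda\}\big).$$

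The maximum is attained, because the ratio converges to its value at $c=\infty$. We assume $\lambda^*>0$. The *regret* of a strategy is $s$ minus its expected total payoff.

The table gives the worst-case regret in three variants, for $k\ge2$. Each entry is tight up to constant factors, once capped at $s$.

| Variant | Run lengths | Regret |
|---|---|---|
| Equal (Problem 1) | $M=1$ | $\sqrt{sk}$ |
| Bounded | $M<\infty$ | $\sqrt{sk\ln(e\min\{M,n/s\})}$ |
| Unrestricted | $M=\infty$ | $\sqrt{sk\ln(en/s)}$ |

### 1.2. Contributions

We make three contributions. The main one is a strategy with regret $O(\sqrt{sK(\lambda^*)})$ that does not know $\lambda^*$ (Theorem 1). It drops the equal-length assumption from the theorem of Streeter and Smith, and it competes with every way of scheduling and restarting the heuristics. Its order of growth is still never worse than theirs.

Second, we show that this bound is optimal up to a universal constant (Theorem 2). To our knowledge, the optimal regret for Problem 2 was not previously known.

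Third, for Problem 1 we reduce $6\sqrt{2s(k-1)\ln n}+1/n$ to $2\sqrt{2sk}$ (Theorem 3). This is smaller for all $k,n\ge2$. By contrast, the constant in Theorem 1 is very large, so that theorem is a statement about order of growth.

### 1.3. Related Work

For Problem 1, the algorithm Exp3.1 of Auer et al. (2002) has regret $O(\sqrt{sk\ln k})$. Audibert and Bubeck (2010) remove the logarithm when given a suitable upper bound on the best arm's total payoff. Qin, Jun, and Zhang (2023) obtain $O(\sqrt{s(1-p^*)k\ln k}+k\ln n)$ together with asymptotic optimality. Zhang (2026) gives a parameter-free bound without logarithms in terms of the best arm's total loss. We therefore do not claim the order $\sqrt{sk}$ for $M=1$ as new. None of these results allows restarts.

Luby, Sinclair, and Zuckerman (1993) show that a fixed cutoff is optimal for a single Las Vegas algorithm. They also show that, when the run length distribution is unknown, the first success costs an extra factor of order $\ln(1/\lambda^*)$ in time. Our theorems describe how this overhead disappears as successes accumulate. Gagliolo and Schmidhuber (2007) and Streeter, Golovin, and Smith (2007) learn restart schedules over sequences of problem instances.

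The closest models are those of Cayci, Eryilmaz, and Srikant (2020) and Sharoff, Mehta, and Ganti (2020). Both prove instance-dependent logarithmic regret for finitely many cutoffs. The former also obtain $O(\sqrt{n\ln n})$ for a continuum of cutoffs under regularity assumptions. Our bound needs no such assumptions, and it scales with $s$ in place of $n$.

Several ingredients are borrowed. Playing the most informative plausible action is standard under one-sided feedback (Cesa-Bianchi, Gentile, and Mansour 2015). Bandits with a known optimal mean are studied by Bubeck, Perchet, and Rigollet (2013). Demanding more confidence at small sample sizes, so as to avoid logarithms, is the idea behind MOSS (Audibert and Bubeck 2010).

## 2. The Best Restart Rule

Let $(i^*,c^*)$ attain $\lambda^*$. We begin by checking that $s$ is the right benchmark. The argument is essentially that of Luby, Sinclair, and Zuckerman.

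**Lemma 1.** *No strategy earns more than $s$ in expectation. Repeatedly running $i^*$ with cutoff $c^*$ earns at least $s-1$.*

*Proof.* Fix the $l$th run of heuristic $i$. Condition on all other runs and on the strategy's random bits. The run then receives $\min\{\tau,c\}$ steps for a fixed $c\ge0$, so its expected payoff is at most $\lambda^*$ times its expected time. Summing over runs proves the first claim.

For the second, let the run in progress at time $n$ continue to its cutoff. By Wald's identity the expected payoff is then at least $\lambda^*n$. The last run contributes at most 1. □

Run lengths may be heavy-tailed, but the optimal cutoff always makes them light-tailed.

**Lemma 2.** *Let $T=T(c^*)$ for a run of $i^*$. For $0<\lambda\le\lambda^*$ and every integer $l\ge1$,*
$$\mathbb E(\lambda T)^l\le l!\,\lambda\,\mathbb ET.$$

*Proof.* Drop the subscript $i^*$. For real $a\in[0,c^*)$ we have $q(a)\le\lambda^*m(a)$, so
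$$\lambda^*\,\mathbb E(T-a)^+=\lambda^*\big(m(c^*)-m(a)\big)\le q(c^*)-q(a)\le\mathbb P[T>a].$$
Hence, for $l\ge2$,
$$\mathbb ET^l=l(l-1)\int_0^\infty a^{l-2}\,\mathbb E(T-a)^+\,da\le\frac l{\lambda^*}\,\mathbb ET^{l-1}.$$
The claim follows by induction. □

## 3. An Interval Estimation Algorithm with Restarts

The algorithm has two parts. An inner procedure tries to earn payoff at a given target rate. An outer procedure chooses the targets.

### 3.1. Pursuing a Target Rate

Given a target $\lambda\in(0,1]$ and a duration $d\ge1$, define

$$\eta=\sqrt{\frac{K(\lambda)}{\lambda d}},\qquad H=\sqrt{\lambda dK(\lambda)}=\frac{K(\lambda)}\eta=\eta\lambda d,\qquad v=\min\{\lambda M,1\},$$

$$B=\min\Big\{M,\Big\lfloor\frac1{\lambda\sqrt\eta}\Big\rfloor\Big\},\qquad N_r=2^r\lceil1/v\rceil,\qquad \eta_r=\max\{\eta,\ 2^{-r/4}\sqrt\eta\}.$$

Batch $r=0,1,\dots$ of a heuristic consists of $N_r$ runs. Writing $w_l=\lambda T_l(c)$ for its $l$th run, we call cutoff $c$ *plausible* for the batch if

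$$\sum_l\big(w_l+2\eta_r(w_l+w_l^3)\big)\le(1+20\eta_r)\sum_lX_l(c)+\frac{400}{\eta_r}.\tag{1}$$

Runs made with cutoff $c$ reveal whether (1) holds for every cutoff up to $c$. The cubic term guards against cutoffs whose cost comes from rare long runs. By Lemma 2, it has little effect on the optimal cutoff.

Procedure **Pursue**$(\lambda,d)$, halted after $d$ steps:

1. If $\eta>1/400$, go to step 3.
2. For $i=1,\dots,k$, set $c\leftarrow B$ and repeat for $r=0,1,\dots$:
   - (a) Make $N_r$ new runs of heuristic $i$ with cutoff $c$.
   - (b) Replace $c$ by the largest cutoff in $\{1,\dots,c\}$ that is plausible for this batch. If there is none, move to the next heuristic.
3. Spend any remaining time arbitrarily.

In Lemmas 3 and 4 we assume $\eta\le1/400$, so that

$$\eta\le\eta_r\le\sqrt\eta\le\tfrac1{20},\qquad\lambda B\le\eta^{-1/2},\qquad2^r\le vN_r\le2^{r+1}.\tag{2}$$

Call $r$ *early* if $2^r<\eta^{-2}$, and *late* otherwise. Then $\eta_r=\eta$ exactly when $r$ is late. We imagine that all runs of all batches are drawn in full beforehand. We will use the following standard fact twice.

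**Ville's inequality.** *A nonnegative supermartingale that starts at 1 ever reaches $a>0$ with probability at most $1/a$.*

We first show that the best heuristic is likely to be retained.

**Lemma 3.** *If $\lambda\le\lambda^*$, then with probability at least $3/4$ the procedure never reaches step 3.*

*Proof.* Let $c^\circ=\min\{c^*,B\}$. It suffices that $c^\circ$ be plausible for every batch of $i^*$, since the cutoff for $i^*$ then never falls below $c^\circ$.

Put $w=\lambda T(c^*)$ and $\mu=\mathbb Ew$. Then $\mu\le q_{i^*}(c^*)\le1$ and $\mu\le\lambda M$, so $\mu\le v$. The event $T(c^*)>B$ implies $w>\eta^{-1/2}$, which has probability at most $2\eta\mu$ by Lemma 2. Therefore $q_{i^*}(c^\circ)\ge(1-2\eta)\mu$.

Multiply $X(c^\circ)$ by a constant in $(0,1]$ to obtain a variable $X'$ with mean exactly $(1-2\eta)\mu$. Set
$$\xi=(1+20\eta_r)X'-w-2\eta_r(w+w^3).$$
Lemma 2 and (2) give
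$$\mathbb E\xi\ge\big((1+20\eta_r)(1-2\eta)-1-14\eta_r\big)\mu\ge2\eta_r\mu,$$
$$\mathbb E\xi^2\le\big(2+1.1\sqrt2+0.1\sqrt{720}\big)^2\mu\le40\mu.$$

If $c^\circ$ is not plausible for batch $r$, the batch's values of $\xi$ sum to less than $-400/\eta_r$. Let $y_r=N_r\mu\le2^{r+1}$. By Chebyshev's inequality, this has probability at most
$$\frac{40y_r}{(2\eta_ry_r+400/\eta_r)^2}.$$

For early $r$, this is at most $\eta2^{r/2}/2000$, and these terms sum to less than $1/500$. For late $r$, it equals $u_r/(20(1+u_r)^2)$ with $u_r=\eta^2y_r/200$. Since $u_r$ doubles with $r$, the late terms sum to at most $\frac1{20}\sum_r\min\{u_r,1/u_r\}\le\frac15$. □

Next we show that all plausible cutoffs come close to the target. For a run of heuristic $i$ with $w=\lambda T(c)$, define
$$\delta_i(c)=\Big(\mathbb E[w+\eta w^2]-(1-\eta)q_i(c)\Big)^+.$$

**Lemma 4.** *There is a function $Z_{i,r}\ge0$ of batch $r$ of heuristic $i$, with $\mathbb EZ_{i,r}\le407/\eta_r$, such that every cutoff $c\le B$ plausible for this batch satisfies*
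$$\delta_i(c)\le25\eta_r\min\{\lambda m_i(c),v\}+Z_{i,r}/N_r.$$

*Proof.* We control time and payoff separately, each uniformly in $c$.

*Time.* Let $F(x)$ count the runs in the batch with $\lambda\tau>x$, and let $\nu(x)=\mathbb EF(x)$. For $\gamma>0$ we claim that
$$\mathbb E\big(\nu-(1+\gamma)F\big)^+\le\max\{1,1/\gamma\}.\tag{3}$$
By monotonicity we may take $\gamma\le1$, and we may assume $\nu>0$. Apply $(a-b)^+\le a^2/(4b)$ with $a=(1+\gamma)(\nu-F)$ and $b=\gamma\nu$. Since $\operatorname{Var}F\le\nu$, this proves (3).

Define
$$Z_1=\int_0^{\lambda B}\Big(\nu-\big(1+\eta_r(1+3x^2)\big)F\Big)^+dx,\qquad Z_2=\eta\int_0^{\lambda B}2x\,(\nu-2F)^+\,dx.$$
Using (2), (3) and $\int_0^\infty dx/(1+3x^2)<1$, we get $\mathbb EZ_1\le\lambda B+1/\eta_r\le2/\eta_r$ and $\mathbb EZ_2\le1$.

For any polynomial $f$ with $f(0)=0$, we have $\sum_lf(w_l)=\int_0^{\lambda c}f'F\,dx$ and $N_r\mathbb Ef(w)=\int_0^{\lambda c}f'\nu\,dx$. So, for all $c\le B$,
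$$N_r\mathbb Ew\le\sum_l\big(w_l+\eta_r(w_l+w_l^3)\big)+Z_1,\qquad \eta N_r\mathbb Ew^2\le2\eta\sum_lw_l^2+Z_2.$$
Because $2w_l^2\le w_l+w_l^3$, the quantity $N_r\mathbb E[w+\eta w^2]$ exceeds the left side of (1) by at most $Z_1+Z_2$.

*Payoff.* Let
$$S(c)=\sum_lX_l(c)-(1+\eta_r)N_rq_i(c),\qquad Z_3=\max_{0\le c\le B}S(c)\ge0.$$
Suppose first that the number of runs in the sum is an independent Poisson variable with mean $N_r$. The increments of $S$ are then independent. The total payoff from runs of length $a$ has log-moment-generating function at $\eta_r$ equal to
$$N_r\,\mathbb E\big[(e^{\eta_rX}-1)\mathbf 1\{\tau=a\}\big]\le\eta_r(1+\eta_r)N_r\big(q_i(a)-q_i(a-1)\big).$$
Thus $e^{\eta_rS(c)}$ is a supermartingale in $c$. By Ville's inequality, the maximum of $S$ has mean at most $1/\eta_r$.

This maximum is nonnegative and can only grow when runs are added. A Poisson variable with integer mean is at least its mean with probability at least $1/2$ (Choi 1994). So with exactly $N_r$ runs, $\mathbb EZ_3\le2/\eta_r$.

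*Conclusion.* Put $Z_{i,r}=Z_1+Z_2+2Z_3+400/\eta_r$. For plausible $c$, the bounds above and (1) give
$$\mathbb E[w+\eta w^2]\le(1+22\eta_r)q_i(c)+Z_{i,r}/N_r.$$
Hence $\delta_i(c)\le23\eta_rq_i(c)+Z_{i,r}/N_r$.

If $\delta_i(c)>0$, then $(1-\eta)q_i(c)\le(1+\sqrt\eta)\mathbb Ew$, and so $q_i(c)\le\frac{20}{19}\lambda m_i(c)$. Also $q_i(c)\le1$ and $m_i(c)\le M$. Therefore $23q_i(c)\le25\min\{\lambda m_i(c),v\}$. □

If the procedure has earned $y$ after $t$ steps, we call $\lambda t-y$ its *shortfall*.

**Lemma 5.** *If $\lambda\le\lambda^*$, then with probability at least $1/2$ the shortfall of Pursue$(\lambda,d)$ never exceeds $70000H$.*

*Proof.* If $\eta>1/400$, the shortfall is at most $\lambda d<400H$. So assume $\eta\le1/400$, and note that $H\ge k/\eta$.

Consider the runs begun in step 2 during the $d$ steps. For the analysis, let the last of them continue to its cutoff. Let $D$ be the sum of $\delta_i(c)$ over these runs. The cutoff used in batch $r+1$ is plausible for batch $r$, so Lemma 4 applies to it. We split $\mathbb ED$ into four parts.

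*(i) Batch 0.* Each run contributes at most $2\lambda B$. Also $N_0\lambda B\le2\lambda B/v\le2\eta^{-1/2}$. The total is at most $4k\eta^{-1/2}\le H$.

*(ii) The first term of Lemma 4, for early $r$.* Batch $r+1$ contributes at most $50\eta_rvN_r\le100\sqrt\eta\,2^{3r/4}$. Summing over early $r$ and all heuristics gives at most $250k/\eta\le250H$.

*(iii) The first term of Lemma 4, for late $r$.* The expected sum of $m_i(c)$ over all runs equals their expected total time, which is at most $d+B$. This part is therefore at most $25\eta\lambda(d+B)\le26H$.

*(iv) The second term of Lemma 4.* Batch $r+1$ contributes at most $2Z_{i,r}$, and it contributes nothing unless batch $r$ was begun. That event is independent of $Z_{i,r}$. So this part is at most $814\,\mathbb E\sum1/\eta_r$, where the sum is over all batches begun. These batches are of three kinds.

- Early batches contribute a geometric series, totalling at most $6.3/\eta$ per heuristic.
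- Late batches with $N_r\le1/(\lambda\eta^2)$ satisfy $\eta^{-2}\le2^r\le(v/\lambda)\eta^{-2}$. Each heuristic has at most $1+\log_2(v/\lambda)\le1.5K(\lambda)/k$ of them, and each contributes $1/\eta$.
- Every other batch has $r\ge1$ and $1/\eta_r\le2\eta\lambda N_{r-1}$. Its predecessor was completed and took at least $N_{r-1}$ steps. Together these batches contribute at most $2\eta\lambda d=2H$.

The sum is thus at most $10H$, and part (iv) is at most $8140H$.

Altogether $\mathbb ED\le8500H$. By Markov's inequality, $D\le68000H$ with probability at least $7/8$.

It remains to compare the shortfall with $D$. For a single run, $\eta(w-X(c))\le1$ and $(w-X(c))^2\le w^2+X(c)$. Since $e^x\le1+x+x^2$ for $x\le1$,
$$\mathbb E\exp\big(\eta(w-X(c)-\delta_i(c))\big)\le1.$$
By Ville's inequality, with probability at least $7/8$ the shortfall at the end of every run is at most $D+(\ln8)/\eta\le D+3H$. During a run it rises by at most $\lambda B\le H$. A union bound over these two events and that of Lemma 3 completes the proof. □

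### 3.2. Choosing the Target

The outer procedure applies interval estimation to its own record. Its target is an optimistic estimate of the rate it has achieved so far. If this estimate is at least $\lambda^*$, its regret so far is small. Otherwise the target is attainable, and Lemma 5 applies.

Let $\phi(\lambda)=10^5\sqrt{\lambda K(\lambda)}$, with $\phi(0)=0$. On $[0,1]$ this function is continuous and nondecreasing. Moreover, $\phi(\lambda)/\sqrt\lambda$ is nonincreasing and at least 1. Set
$$G=\lfloor\log_2n\rfloor,\qquad A_0=1,\qquad A_{g+1}=A_g+8(G-g)2^{g/2}.$$
Below, $t$ is the total time used and $Y$ is the total payoff earned.

Procedure **SelectAndRestart**$(n)$:

1. Spend the first step arbitrarily.
2. For each epoch $g=0,\dots,G$, repeat while $t<\min\{2^{g+1},n\}$:
   - (a) Set $\lambda\leftarrow\max\{u\in[0,1]: ut-A_g\phi(u)\le Y\}$.
   - (b) Call Pursue$(\lambda,2^g)$ afresh. End the call when $t=\min\{2^{g+1},n\}$, or as soon as its shortfall exceeds $70000H$.

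The target in (a) is positive because $\phi(u)\ge\sqrt u$. One step raises the shortfall by at most $\lambda\le H$. So a call that lasts $t'$ steps and earns $y$ always satisfies
$$\lambda t'-2^{g/2}\phi(\lambda)\le y.\tag{4}$$

**Theorem 1.** *There is a universal constant $C$ such that, for all $n$, $k$, $M\le\infty$ and all run distributions, SelectAndRestart earns at least*
$$s-C\sqrt{sk\ln\big(e\min\{M,n/s\}\big)}$$
*in expectation.*

*Proof.* Let $\kappa=\phi(\lambda^*)$ and $R=\lambda^*t-Y$. During epoch $g$ we track the potential
$$\Psi=(R-\kappa A_g)^+/t^2.$$
After the first step $\Psi=0$, because $\lambda^*\le\kappa$. Consider a call that starts at time $t\ge2^g$, lasts $t'$ steps and earns $y$.

*Case $\lambda\ge\lambda^*$.* Multiply the inequality in (a), and also (4), by $\lambda^*/\lambda\le1$. Since $(\lambda^*/\lambda)\phi(\lambda)\le\kappa$, we obtain
$$\lambda^*t-\kappa A_g\le Y,\qquad\lambda^*t'-2^{g/2}\kappa\le y.$$
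So $\Psi=0$ when the call starts, and $\Psi\le\kappa2^{-3g/2}$ when it ends.

*Case $\lambda<\lambda^*$.* Then $\lambda<1$, so (a) holds with equality. In particular $A_g\phi(\lambda)\le\lambda t$, and hence
$$A_g\big(\kappa-\phi(\lambda)\big)\le\lambda t\Big(\sqrt{\lambda^*/\lambda}-1\Big)\le\tfrac12(\lambda^*-\lambda)t.$$
At the start of the call, therefore,
$$R-\kappa A_g=(\lambda^*-\lambda)t-A_g\big(\kappa-\phi(\lambda)\big)\ge\tfrac12(\lambda^*-\lambda)t.$$
By (4), the call increases $R$ by at most
$$(\lambda^*-\lambda)t'+2^{g/2}\kappa\le\frac{2t'}t(R-\kappa A_g)+2^{g/2}\kappa.$$
Since $1+2t'/t\le(1+t'/t)^2$, it increases $\Psi$ by at most $\kappa2^{-3g/2}$.

Let $L_g$ be the number of calls in epoch $g$ with $\lambda<\lambda^*$. By Lemma 5, each such call finishes the epoch with conditional probability at least $1/2$. Thus $\mathbb P[L_g\ge l]\le2^{1-l}$.

Every other call starts with $\Psi=0$. So over the whole epoch, $\Psi$ rises by at most $(L_g+1)\kappa2^{-3g/2}$. At time $2^{g+1}$, passing from $A_g$ to $A_{g+1}$ replaces $\Psi$ by $\big(\Psi-2(G-g)\kappa2^{-3g/2}\big)^+$. Consequently, at time $n$,
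$$\Psi\le\kappa\sum_{g=0}^G2^{-3g/2}\big(L_g+1-2(G-g)\big)^+.$$

For an integer $z\ge0$, we have $\mathbb E(L_g+1-z)^+=\sum_{l\ge z}\mathbb P[L_g\ge l]\le2^{2-z}$. Hence
$$\mathbb E\Psi\le4\kappa\,2^{-3G/2}\sum_{j\ge0}2^{-j/2}\le39\,\kappa\,n^{-3/2}.$$
Finally, $A_G\le1+8\sqrt n\sum_{j\ge1}j2^{-j/2}\le67\sqrt n$. The regret is therefore
$$\mathbb ER\le\kappa A_G+n^2\,\mathbb E\Psi\le106\,\kappa\sqrt n=1.06\cdot10^7\sqrt{sK(\lambda^*)}.\qquad\square$$

## 4. A Matching Lower Bound

We hide a small advantage at one time scale of one heuristic. The use of geometrically spaced scales follows Luby, Sinclair, and Zuckerman (1993). The change of measure follows Auer et al. (2002).

**Theorem 2.** *Let $k\ge2$, $n\ge1$, $1\le M\le\infty$ and $0<h\le1/16$. For every strategy there is an instance with payoffs in $\{0,1\}$ and $h\le\lambda^*\le2h$ on which the regret is at least*
$$\frac1{600}\min\Big\{s,\ \sqrt{sk\ln\big(e\min\{M,n/s\}\big)}\Big\}.$$
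*The same holds for $k=1$ if $M\ge4$ and $h\le1/64$.*

*Proof.* Let $J=1+\lfloor\log_4\min\{M,1/(16h)\}\rfloor$, so that $kJ\ge2$. Let
$$\epsilon=\min\Big\{1,\ \tfrac1{16}\sqrt{kJ/(nh)}\Big\}.$$
For $0\le j<J$, *block $j$* consists of the steps of a run whose numbers lie in $(4^{j-1},4^j]$.

In the null instance, each step of each run ends the run with payoff 1 with probability $h$. A run that has not succeeded by step $4^{J-1}$ ends there with payoff 0. Instance $(i,j)$ is the same, except that the probability is $h(1+\epsilon)$ in block $j$ of heuristic $i$.

Every ratio $q/m$ is a weighted average of these probabilities, so $h\le\lambda^*\le2h$. Now run $i$ with cutoff $4^j$ in instance $(i,j)$. The run reaches step $4^j$ with probability at least $1-2h4^j\ge7/8$, and block $j$ has at least $\frac34\cdot4^j$ steps. So at least $21/32$ of the expected time is spent in the block, and
$$s\ge nh\big(1+\tfrac{21}{32}\epsilon\big).$$

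Let $W_{ij}$ be the total number of steps the strategy spends in block $j$ of heuristic $i$. Choose $(i,j)$ so that $\mathbb E_0W_{ij}\le n/(kJ)$ in the null instance. By the chain rule, the relative entropy of the null law of the history with respect to its law in instance $(i,j)$ is
$$\mathbb E_0W_{ij}\cdot\mathrm{kl}\big(h,h(1+\epsilon)\big)\le\frac{2nh\epsilon^2}{kJ}.$$
Here we used the bound $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$ on the Bernoulli relative entropy.

By Pinsker's inequality, the two laws are within total variation distance $1/16$. Hence $\mathbb E_{ij}W_{ij}\le n/2+n/16$, and the strategy earns at most $nh(1+\frac{18}{32}\epsilon)$ in instance $(i,j)$. Its regret is at least
$$\tfrac3{32}nh\epsilon=\tfrac3{32}\min\Big\{nh,\ \tfrac1{16}\sqrt{nhkJ}\Big\}.$$
To finish, use $nh\ge s/2$ and $K(\lambda^*)\le k\ln(16e\cdot4^J)\le6kJ$. □

## 5. A Sharper Algorithm for Runs of Equal Length

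For Problem 1, a simpler procedure achieves a small constant. It adapts the upper barrier of Batson, Spielman, and Srivastava (2012), whose connection with regret minimization is due to Allen-Zhu, Liao, and Orecchia (2015). The inverse-square weights also appear in the algorithm of Audibert and Bubeck (2010). We move the barrier only after a success, so neither $n$ nor $s$ needs to be known.

Define
$$h_y=1+\sqrt{2y/k}\quad(y\ge0),\qquad\gamma_y=\frac{h_y}{h_y-1}\quad(y\ge1),\qquad u_y=kh_y+\sum_{l=1}^y\gamma_l.$$

Procedure **BarrierSampling**:

1. Set $Y\leftarrow0$, and $V_i\leftarrow0$ for every $i$.
2. For each run:
   - (a) Compute $a_i=u_{Y+1}-V_i$, $\ \beta=\sum_ja_j^{-1}$ and $\zeta=\sum_ja_j^{-2}$.
   - (b) Choose heuristic $i$ with probability $x_i=a_i^{-1}+(1-\beta)a_i^{-2}/\zeta$.
   - (c) If the run succeeds, add $1/x_i$ to $V_i$ and add 1 to $Y$.

**Lemma 6.** *The procedure is well defined, and $\max_iV_i<u_Y$ after every run.*

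*Proof.* Let $\Phi(u)=\sum_j1/(u-V_j)$. We prove by induction that $\max_iV_i<u_Y$ and $\Phi(u_Y)\le1/h_Y$. Both hold initially, since $u_0=k$ and $h_0=1$.

Put $y=Y+1$. By the Cauchy–Schwarz inequality, $1/\Phi$ has derivative at least $1/k$ to the right of $\max_iV_i$. Since $u_y-\gamma_y=u_Y+k(h_y-h_Y)$, we get $\Phi(u_y-\gamma_y)\le1/h_y$. Convexity of $\Phi$ then gives
$$\beta+\gamma_y\zeta\le1/h_y<1.$$
So $x$ is a probability vector with $a_ix_i>1$, and $1/(1-\beta)\le\gamma_y$.

A failure changes nothing. A success of heuristic $i$ keeps $V_i<u_y$, and raises $\Phi(u_y)$ from $\beta$ by
$$\frac1{a_i-1/x_i}-\frac1{a_i}=\frac1{a_i(a_ix_i-1)}=\frac\zeta{1-\beta}\le\gamma_y\zeta.$$
Thus $\Phi(u_y)\le1/h_y$ afterwards. □

**Theorem 3.** *In Problem 1, BarrierSampling collects at least $s-2\sqrt{2sk}$ successes in expectation, where $s=np^*$.*

*Proof.* Each run adds $p^*$ to $V_{i^*}$ in expectation, so $\mathbb EV_{i^*}=s$ after $n$ runs. Since $\gamma_l=1+\sqrt{k/(2l)}$, we have $u_y\le y+k+2\sqrt{2ky}$.

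Let $\rho=s-\mathbb EY$, which lies in $[0,s]$. Lemma 6 and Jensen's inequality give
$$\rho\le k+2\sqrt{2k(s-\rho)}.$$
If $\rho\le k$, then $\rho\le\sqrt{sk}$. Otherwise $(\rho-k)^2\le8k(s-\rho)$, which implies $\rho^2\le8sk$. □

## Future Work

Two questions remain.

**Practical constants.** Theorems 1 and 2 agree in order, but their constants are far apart, and we have not tested SelectAndRestart on real heuristics. It would be useful to extend the procedure of §5 to restarts while keeping its constant small.

**Unknown bounds on run length.** Without a bound on run lengths one can take $M=\infty$ and pay for the factor $\ln(en/s)$. We do not know whether this factor can be replaced, with no prior information, by one that depends only on the mean run lengths of the heuristics.
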